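# Exact MAP Inference over Non-Convex Constraints with Totally Positive Piecewise Log-Linear Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact maximum a posteriori (MAP) inference under non-convex linear constraints is known to be tractable for certain densities on trees of bounded diameter. We give a tractable fragment that puts no condition on the graph. Its constraints have bounded arity and are closed under coordinatewise minimum and maximum. Its univariate factors may be multimodal, with Gaussian or log-linear pieces. Its multivariate factors are piecewise log-linear, upper semicontinuous on their support, and totally positive (log-supermodular). Bivariate factors are part of the input, and factors of higher arity come from any fixed finite set. We compute the optimal log-density exactly in polynomial time.

This yields a dichotomy. Take any finite set of piecewise log-linear factors that are upper semicontinuous on their support and include the constraint $x\le y$, and allow arbitrary univariate factors as above. MAP inference is polynomial if every factor is totally positive, and NP-hard otherwise. For lower semicontinuous costs, our algorithm also answers a question of Bodirsky, Mamino and Viola on submodular piecewise linear optimization.

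## 1 Intro

A probabilistic model used in a safety-critical setting should predict the most likely configuration among those that satisfy its constraints. These constraints often contain disjunctions, and learned densities often have several modes. Kurscheidt et al. (2026) call this problem MAP(LRA) and ask when it can be solved exactly and efficiently. Their solver MpMap does so on trees of bounded diameter. On other graphs, their solver PaMap enumerates convex polytopes and optimizes over each one, but there can be exponentially many.

In this paper we restrict the factors and leave the graph arbitrary. The relevant condition is *total positivity*, which means that the negative log-density is submodular. Its role in discrete MAP inference is classical. Over the reals, however, an optimal coordinate has exponentially many candidate values, so uniform discretization gives no exact polynomial algorithm. We make three contributions.

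First, **C1)** we solve totally positive problems with bivariate piecewise log-linear factors and constraints of bounded arity (Sec. 4). Throughout, multivariate factors are upper semicontinuous on their support, and univariate pieces are Gaussian or log-linear. The algorithm finds an optimal polytope after polynomially many convex optimizations.

Second, **C2)** we extend this to any fixed finite set of such factors, of any arity (Sec. 5). This is our main technical result. We show that near-optimal points can approach a slanted concave kink of the cost only in a small range of the coordinates that the kink involves. An adaptive grid of polynomial size therefore reaches exponentially small error.

Lastly, **C3)** we show that the condition is exact. Once $x\le y$ and univariate factors are available, a single piecewise log-linear factor that is not totally positive makes the problem NP-hard (Sec. 6).

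## 2 MAP Inference with Piecewise Log-Linear Factors

**Notation.** We write $x\wedge y$ and $x\vee y$ for the coordinatewise minimum and maximum. A *sublattice* is a set closed under both. We write $t_+=\max(t,0)$, and $[\![\cdot]\!]$ for an indicator. A *polyhedron* is defined by finitely many rational linear inequalities, strict or not. Input numbers are rational and written in binary.

**Factors and constraints.** We represent a factor $p$ by its *cost* $f=-\log p$, so MAP inference minimizes a sum of costs.

**Definition 2.1 (PL costs).** A function $f:\mathbb R^k\to\mathbb R\cup\{\infty\}$ is *piecewise linear* (PL) if $\mathbb R^k$ is partitioned into finitely many polyhedra, on each of which $f$ is $\infty$ or a rational affine function. It is *regular* if its restriction to $\operatorname{dom}f=\{f<\infty\}$ is lower semicontinuous.

An SMT(LRA) constraint is a Boolean combination of linear inequalities. We identify it with the cost that is $0$ on its models and $\infty$ elsewhere. Such a cost is always regular. For a fixed number of variables, conversion to polyhedra and elimination of quantifiers take polynomial time.

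**Definition 2.2 (Total positivity).** A cost $f$ is *submodular* if
$$f(x\wedge y)+f(x\vee y)\le f(x)+f(y)\qquad\text{for all }x,y.$$
The factor $e^{-f}$ is then *totally positive*, or MTP$_2$ (Karlin & Rinott, 1980).

A constraint is submodular exactly when its models form a sublattice. Every univariate cost is submodular. We use the standard closure rules (Topkis, 1978). Submodularity is preserved by positive combinations, by fixing or identifying variables, by applying a nondecreasing function to a variable, and by taking the infimum over some variables when it is never $-\infty$.

**The inference problem.** A *univariate cost* is given by a partition of $\mathbb R$ into finitely many intervals, possibly points. On each interval it is $\infty$ or a convex polynomial of degree at most two. It need not be continuous or convex overall. For a finite set $\Gamma$ of PL costs, MAP($\Gamma$) asks to minimize
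$$F(x)=\sum_{i=1}^n h_i(x_i)+\sum_j w_jf_j(x_{S_j}),\qquad f_j\in\Gamma,\ w_j>0. \tag{1}$$
The univariate costs $h_i$, the weights $w_j$ and the tuples $S_j$ form the input.

Choosing one finite-valued piece of each term and intersecting them gives a polyhedron, which we call a *region*. Regions play the role of the polytopes in PaMap. On each region $F$ is a convex quadratic.

To *solve an instance exactly* means to report that it is infeasible, or to return a region on which the infimum of $F$ equals the global infimum. Convex quadratic programming then gives this value in polynomial time (Kozlov et al., 1979). If the value is finite and $F$ is lower semicontinuous, it also gives a rational minimizer.

**Example 2.3 (A convoy).** Let $x_{a,t}$ be the position of vehicle $a$ at time $t$, and impose
$$x_{a,t}\le x_{a,t+1}\le r(x_{a,t}),\qquad x_{a,t}+1\le x_{a+1,t}.$$
Here $r$ is a nondecreasing PL function giving the farthest position reachable in one step. These constraints are submodular, and in general they are not convex. Univariate costs can exclude intervals occupied by crossing traffic and encode multimodal predictions. The graph is a grid, so its treewidth and diameter are both unbounded. One can also add ternary submodular costs such as $\min\{1,\max(x,y)+z\}$, which is neither convex nor concave.

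## 3 The SoTA of Exact Constrained MAP Inference

**Restricted graphs.** Zeng et al. (2020) give message passing for weighted model integration on trees of bounded diameter. Kurscheidt et al. (2026) give its MAP counterpart for separable piecewise polynomials and their exponentials. Their pieces can be more general than ours, so neither fragment contains the other. Over a box, Del Pia & Khajavirad (2026) solve quadratic programs on forests and prove that quartic ones are strongly NP-hard on paths.

**Discrete submodular costs.** On finite ordered domains, submodular costs can be minimized in polynomial time (Grötschel et al., 1988; Schrijver, 2000). They form a maximal tractable class (Cohen et al., 2006). Kolmogorov & Živný (2013) classify all finite-domain languages that contain every univariate cost.

**Continuous submodular costs.** Bach (2019) and Axelrod et al. (2020) minimize Lipschitz submodular functions by discretization, in time polynomial in $1/\varepsilon$. Exact inference calls for a polynomial in $\log(1/\varepsilon)$. Bunton & Tabuada (2022) combine submodular minimization over discrete choices with an inner convex program. Our Prop. 4.3 applies the same principle.

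**Piecewise linear costs.** The closest result is due to Bodirsky et al. (2018; 2022). They prove that submodular *homogeneous* PL costs form a maximal tractable class. Such costs are defined without addition, which excludes $x+1\le y$ and the ternary cost above. They ask whether tractability extends to all submodular PL costs, and note that their sampling method already fails for the constraints $y=x+1$ and $y=2x$. Theorem 4.1 answers this for every finite set of lower semicontinuous costs.

## 4 A Polynomial-Time Algorithm on Arbitrary Graphs

We now state our main result.

**Theorem 4.1 (Tractability).** *Fix an integer $k$ and a finite set $\Gamma$ of regular submodular PL costs. A deterministic polynomial-time algorithm solves exactly every instance whose cost is a sum of:*

1. *univariate costs, as defined in Sec. 2;*
2. *submodular SMT(LRA) constraints, each on at most $k$ variables;*
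3. *regular submodular PL costs in two variables;*
4. *positive multiples of members of $\Gamma$;*
5. *a form $x^\top Qx$, where $Q$ is positive semidefinite with nonpositive off-diagonal entries.*

*Everything except $k$ and $\Gamma$ is part of the input.*

The proof has three parts. This section treats continuous bivariate costs, and Sec. 5 treats continuous costs of higher arity. App. C removes jumps and hard constraints and recovers an exact solution. We assume that $k\ge2$ and that $k$ bounds the arities in $\Gamma$.

**Searching over cells.** We begin with costs whose non-convexity is confined to axis-parallel walls.

**Definition 4.2 (Grids).** A *grid* on a bounded box partitions each side into finitely many nonempty intervals. Products of these intervals are *cells*, ordered coordinatewise.

- A *local sublattice* is a set of cells defined by conditions on at most $k$ coordinates each. Every condition is an explicit list of tuples that is closed under $\wedge$ and $\vee$.
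- A function is *cellwise convex* on a set of cells if, given one of them, we can compute in polynomial time an expression that agrees with the function on that cell. The expression must be a convex quadratic plus a sum of maxima of affine functions.

**Proposition 4.3 (CellMap).** *Let $H$ be a real-valued submodular function on a box, cellwise convex on a local sublattice $\mathcal L$. Let $B$ be any product of intervals. In polynomial time we can compute the infimum of $H$ over $B\cap\bigcup\mathcal L$. If this set is nonempty, we can find a point of it within $\varepsilon$ of the infimum, in time also polynomial in $\log(1/\varepsilon)$.*

**Kinks.** Let $f$ be a real-valued continuous PL function. Fix a hyperplane arrangement on whose chambers it is affine. Its *facets* are the relatively open faces of codimension one. Near a point $y$ of a facet,
$$f(z)=\text{affine}(z)+\sigma\,\big(g\cdot(z-y)\big)_+,\qquad \sigma\in\{1,-1\}.$$
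If $g\ne0$, we call the facet a *kink* with vector $g$. It is *convex* if $\sigma=1$ and *concave* if $\sigma=-1$. The vector is determined up to sign.

**Lemma 4.4.** *(a) The function $f$ is submodular if and only if $\sigma g_ig_l\le0$ for every kink and all $i\ne l$.*

*(b) On an open box, $f$ is convex in coordinate $i$ if and only if no concave kink with $g_i\neq0$ meets the box. It is convex there if and only if no concave kink meets the box.*

Suppose $f$ is submodular. The vector of a convex kink then has either one nonzero entry, or two of opposite signs. The vector of a concave kink can be taken nonnegative, and we always do so. We call a concave kink *oblique* if its vector has at least two positive entries.

Oblique kinks are the only ones that prevent cellwise convexity on a suitable grid. In two variables, each can be replaced by a binary switch. Kohli et al. (2009) use such switches for concave potentials in discrete models.

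**Proposition 4.5 (Bivariate costs).** *Let $f$ be a real-valued continuous submodular PL function of two variables, and let $R>0$. In polynomial time we can construct a real-valued submodular function $G(z,s)$, with all variables in $[-R,R]$, such that $f(z)=\min_sG(z,s)$ and $G$ is cellwise convex on all cells of a grid.*

The proofs of these three statements are in App. A.

## 5 ZoomMap: Scaling to Factors of Higher Arity

With three or more variables, oblique kinks can branch, and convex kinks can end on them. The ternary cost of Example 2.3 shows the second behavior. We do not remove these kinks. We locate the places where they affect near-optimal points, and discretize there.

Consider, on $[-R,R]^n$,
$$F(z)=G(z)+\sum_{j=1}^m f_j(z_{S_j}). \tag{2}$$
Here $G$ is real-valued, submodular, and cellwise convex on all cells of a given grid. The $f_j$ are real-valued continuous submodular PL functions. The $S_j$ are pairwise disjoint tuples of at most $k$ distinct variables.

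Let $L_j>0$ be a Lipschitz constant of $f_j$ in the maximum norm. Let $\kappa\geq1$ bound $L_j/g_i$ for every $j$ and every positive entry $g_i$ of the vector of a concave kink of $f_j$. Multiplying $f_j$ by a positive weight does not change these ratios.

**Theorem 5.1 (ZoomMap).** *For fixed $k$ and $F$ as in (2), a point with $F(z)\le\inf F+\varepsilon$ can be found in time polynomial in the input size, $\kappa$ and $\log(1/\varepsilon)$.*

**Why few intervals suffice.** Define the *defect*
$$D_f(x,y)=f(x)+f(y)-f(x\wedge y)-f(x\vee y).$$
If two points are within $\eta$ of optimal, their defect under $F$ is at most $2\eta$. All terms have nonnegative defects, so the same bound holds for each $f_j$. An oblique kink, on the other hand, forces a defect that grows linearly with distance. In the next two lemmas, $f$ is real-valued, continuous, submodular and PL.

**Lemma 5.2.** *If $y,y'$ lie on the same oblique kink of $f$, with vector $g$, then*
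$$D_f(y,y')\ge\tfrac12\sum_i g_i\,|y_i-y_i'|.$$

Near-optimal points close to a kink must therefore cluster in the coordinates that the kink involves. Our cells can be long and thin, so we also need to know that the points of a cell are close to a kink. For a box $B$ with nonempty interior, let $I(B)$ be the set of coordinates in which $f$ fails to be convex on that interior.

**Lemma 5.3.** *Suppose that an oblique kink with vector $g$ meets the interior of $B$. Let $r$ be the largest side length of $B$ among the coordinates in $I(B)$. Then every point of $B$ is within distance $r$, in the maximum norm, of a point on an oblique kink with vector $g$.*

**The algorithm.** An *$\eta$-model* of $F$ consists of a grid, a local sublattice $\mathcal L$ and a submodular function $H$ such that:

- $|H-F|\le\eta$ everywhere;
- $\bigcup\mathcal L$ contains every point with $F\le\inf F+\eta$;
- $H$ is cellwise convex on $\mathcal L$.

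Let $H^*$ be the infimum of $H$ over $\bigcup\mathcal L$. A box $B$ in the variables $S_j$ is *alive* if
$$\inf\{H(z): z\in\textstyle\bigcup\mathcal L,\ z_{S_j}\in B\}\le H^*+3\eta.$$
CellMap decides this. We call an interval for a variable of $S_j$ *short* if its length is at most $\delta_j=\eta/(2mL_j)$, and *long* otherwise.

**Algorithm 1.** One phase of ZoomMap.

*Input:* an $\eta$-model. *Output:* an $(\eta/2)$-model.

1. For each $j$, start with the one-cell grid on the variables $S_j$ and repeat:
   - Let $\mathcal L_j$ be the sublattice generated by the alive cells.
   - If no $B\in\mathcal L_j$ has a long side in $I(B)$, stop.
   - Otherwise take such a $B$ and its longest side in $I(B)$. Bisect that interval of the grid, assigning the midpoint to the upper half.
2. Let $\rho_j$ act coordinatewise. It sends each short interval to its midpoint and is the identity on long intervals.
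3. Set $H'=G+\sum_jf_j\circ\rho_j$. On the common refinement of these grids and the grid of $G$, let $\mathcal L'$ impose all the conditions $\mathcal L_j$.
4. Return $(\mathcal L',H')$.

Successive halving of the precision is familiar from convex optimization (Hochbaum & Shanthikumar, 1990). There, a proximity theorem localizes an optimum. Here near-optimal points may be spread across the box, and we localize only their encounters with oblique kinks. App. B gives the analysis.

## 6 Total Positivity Is the Boundary of Tractability

**Theorem 6.1 (Dichotomy).** *Let $\Gamma$ be a finite set of regular PL costs that contains the constraint $x\le y$.*

- *If every member of $\Gamma$ is submodular, then MAP($\Gamma$) can be solved exactly in polynomial time.*
- *Otherwise it is NP-hard even to find a point whose density is at least half the optimum.*

The first part is a case of Theorem 4.1. The second is proved in App. D, following the pattern of the maximality proofs of Cohen et al. (2006) and Bodirsky et al. (2018).

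Kurscheidt et al. (2026) suggest that MAP inference and weighted model integration have different tractable fragments. Every tractable case of Theorem 6.1 separates the two, unless $\mathrm{FP}=\#\mathrm P$. Indeed, computing the volume defined by constraints $x_i\le x_l$ in the unit cube is #P-hard (Brightwell & Winkler, 1991).

## 7 Conclusion

For finite sets of regular piecewise log-linear factors that include the order constraint, total positivity determines the complexity of MAP($\Gamma$). The tractable side allows non-convex constraints, multimodal densities and arbitrary graphs.

Our results are theoretical, and we have not optimized the degree of the polynomial. We leave open whether regularity can be dropped, and whether soft factors of arity three or more can be part of the input with no dependence on $\kappa$. We also do not classify sets of factors that lack the order constraint.

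## A Cells, Kinks and Bivariate Costs

### A.1 Generated sublattices

We use a form of the representation of sublattices due to Topkis (1976). For $A\subseteq\mathbb R^k$ and indices $i,l$, possibly equal, put
$$U_{il}(A)=\{(s,t): s\le a_i\text{ and }t\ge a_l\text{ for some }a\in A\}.$$
This set is closed under decreasing $s$ and under increasing $t$. It is therefore a sublattice of $\mathbb R^2$.

**Lemma A.1.** *The sublattice generated by $A$ is*
$$\{x:(x_i,x_l)\in U_{il}(A)\text{ for all }i,l\}.$$
*Each of its points has the form $\bigvee_i\bigwedge_l a^{il}$ with $a^{il}\in A$.*

*Proof.* The displayed set is a sublattice that contains $A$. Given $x$ in it, choose $a^{il}\in A$ with $a^{il}_i\ge x_i$ and $a^{il}_l\le x_l$. Then $\bigwedge_la^{il}$ is at most $x$ and agrees with $x$ in coordinate $i$. The join over $i$ is $x$. ∎

The lemma also applies to cells, viewed as tuples of integers.

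### A.2 Proof of Proposition 4.3

Refine the grid along the sides of $B$ and add univariate conditions to $\mathcal L$. This reduces the claim to the case where $B$ is the whole box.

For $c\in\mathcal L$, let $v(c)=\inf_{z\in c}H(z)$. If $z\in c$ and $z'\in c'$, then $z\wedge z'\in c\wedge c'$ and $z\vee z'\in c\vee c'$. Hence $v$ is submodular. To evaluate $v(c)$, minimize the convex expression for $H$ over the closure of $c$. This is a convex quadratic program, which can be solved exactly in polynomial time.

We can find the least cell of $\mathcal L$ above any given cell. While some condition is violated, raise its coordinates to the least listed tuple above their current values. If no such tuple exists, neither does the required cell.

Identify a cell $c$ with the set $\{(i,r):1\le r\le c_i\}$. Then $\mathcal L$ becomes a family of sets closed under union and intersection. We can compute its least member, and its least member containing any given element. With this information, a submodular function on the family can be minimized in polynomial time from an oracle for its values (Grötschel et al., 1988, Ch. 10; Schrijver, 2000).

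Finally, take a minimizer of the convex expression on the closure of an optimal cell. Moving it slightly toward the center of the cell gives the required point. ∎

### A.3 Proof of Lemma 4.4

The gradient of $f$ is constant on chambers. It jumps by $\sigma g$ when a kink is crossed in the direction $g$. The distributional Hessian of $f$ is therefore the sum, over the kinks, of $\sigma gg^\top/\|g\|_2$ times surface measure on the kink. These surface measures live on disjoint sets.

By mollification, the usual Hessian tests apply to continuous functions. Submodularity is equivalent to nonpositive off-diagonal entries. On an open box, convexity in coordinate $i$ is equivalent to a nonnegative $i$-th diagonal entry, and convexity is equivalent to positive semidefiniteness. Both claims follow. ∎

### A.4 Proof of Proposition 4.5

Let $\Sigma$ be an oblique kink with vector $g>0$, and let $y\in\Sigma$. It is a segment, ray or line of negative slope. Let $\pi$ clamp each coordinate to the closure of its range on $\Sigma$, and set
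$$\ell_\Sigma(z)=g\cdot(\pi(z)-y).$$
Inside the bounding rectangle of $\Sigma$, the only kink of $(\ell_\Sigma)_+$ is $\Sigma$ itself, where it is convex with vector $g$. Outside that rectangle, $\ell_\Sigma$ depends locally on at most one coordinate. So all other kinks of $(\ell_\Sigma)_+$ are axis-parallel.

It follows that $f_0=f+\sum_\Sigma(\ell_\Sigma)_+$ has only axis-parallel kinks and convex kinks of $f$. By Lemma 4.4, it is submodular. It is also convex on each cell of a grid that contains all its axis-parallel kinks and all endpoints of the clamps. For cells of lower dimension this follows by continuity. On each cell, $f_0$ is the maximum of its affine pieces of full dimension in that cell.

Introduce one variable $s_\Sigma$ for each oblique kink, split its range at $0$, and put
$$G(z,s)=f_0(z)-\sum_\Sigma[\![s_\Sigma>0]\!]\,\ell_\Sigma(z).$$
Each $\ell_\Sigma$ is a sum of nondecreasing univariate functions, so each term $-[\![s_\Sigma>0]\!]\ell_\Sigma$ is submodular. It is also affine on each cell. Its minimum over $s_\Sigma$ is $-(\ell_\Sigma)_+$, which gives $\min_sG=f$. ∎

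## B Correctness and Complexity of ZoomMap

### B.1 Proof of Lemma 5.2

Put $p=(y-y')_+$ and $q=(y'-y)_+$. Since $g\cdot(y-y')=0$,
$$g\cdot p=g\cdot q=\tfrac12\sum_ig_i|y_i-y'_i|.$$
The vectors $p$ and $q$ are nonnegative and have disjoint supports. Hence
$$\psi(s,t)=f\big((y\wedge y')+sp+tq\big)$$
is submodular on $[0,1]^2$. The antidiagonal $s+t=1$ parametrizes the segment from $y$ to $y'$, which lies in the kink.

Divide the square into $N^2$ equal squares. Their defects are nonnegative and sum to $D_f(y,y')$. In a neighborhood of the segment, $f$ is an affine function minus $(g\cdot(z-y))_+$. So for large $N$, each of the $N$ squares along the antidiagonal has defect exactly $g\cdot p/N$. Summing these gives the bound. ∎

### B.2 Proof of Lemma 5.3

Let $h$ be the hyperplane of the kink, and fix $l\notin I(B)$. By Lemma 4.4(b), $g_l=0$. Thus $h$ is invariant under translation along the unit vector $e_l$.

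*Claim.* If $y$ and $y+te_l$ lie in the interior of $B$ and in facets contained in $h$, then $f$ has the same kink term at both points.

We may assume $t>0$. Consider the kinks that meet the interior of $B$ and whose vector has a nonzero $l$-th entry. They are convex because $l\notin I(B)$. By Lemma 4.4(a), their hyperplanes have equations $z_l=\lambda_\nu(z)$, where the $\lambda_\nu$ are distinct functions of the form
$$\lambda_\nu(z)=\alpha z_i+\beta,\qquad\alpha\ge0,\quad i\ne l.$$
The derivative $\partial_lf$ jumps across no other facet in the interior of $B$. It is therefore constant on each chamber that these hyperplanes cut out of the interior.

Consider the numbers $z_l$, $z_l+t$ and $\lambda_\nu(z)$. Two of them coincide only on a hyperplane whose normal has one nonzero entry, or two of opposite signs. Since $g$ has two positive entries, $h$ is not such a hyperplane. We can therefore perturb $y$ within $h$ so that these numbers are distinct, while $y$ and $y+te_l$ stay in their facets.

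For $z$ near $y$, the segment from $z$ to $z+te_l$ then visits a fixed sequence of chambers. The length it spends in each chamber is affine in $z$. Hence $f(z+te_l)-f(z)$ is affine near $y$. The two kink terms must cancel, which proves the claim.

Now let $x\in B$. Choose a point $y$ of the given kink in the interior of $B$, and an interior point $x'$ within distance less than $r$ of $x$. Replace the coordinates of $y$ outside $I(B)$ by those of $x'$, one at a time. All intermediate points lie in $h$ and in the interior of $B$. For generic $y$ and $x'$ they lie in facets.

By the claim, the final point lies on an oblique kink with vector $g$. It differs from $x$ by at most $r$ in the coordinates of $I(B)$, and by less than $r$ in the others. ∎

### B.3 Proof of Theorem 5.1

If $m=0$, Prop. 4.3 suffices. Assume $m\ge1$. Write $F^*=\inf F$, and call $e(z)=F(z)-F^*$ the *excess* of $z$. Submodularity gives
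$$e(z\wedge z')+e(z\vee z')\le e(z)+e(z'),\qquad D_{f_j}(z_{S_j},z'_{S_j})\le e(z)+e(z'). \tag{3}$$

**Alive cells.** In an $\eta$-model, $|H^*-F^*|\le\eta$. If $e(z)\le\eta$, then $z\in\bigcup\mathcal L$ and $H(z)\le H^*+3\eta$. So the cell containing $z_{S_j}$ is alive.

Conversely, an alive cell contains $z_{S_j}$ for some $z$ with $H(z)<H^*+4\eta$, and hence with $e(z)<6\eta$. By Lemma A.1, each $B\in\mathcal L_j$ is a join of meets of at most $k^2$ alive cells. Apply the same operations to such points $z$. By (3), we obtain a *witness* for $B$, that is, a point $z$ with
$$z_{S_j}\in B,\qquad e(z)<K\eta,\qquad K=6k^2.$$

**A phase returns a model.** Each $\rho_j$ is nondecreasing in every coordinate, so $H'$ is submodular. Moreover,
$$|H'-F|\le\sum_jL_j\delta_j=\eta/2.$$
By the previous paragraph, $\bigcup\mathcal L'$ contains every point of excess at most $\eta$.

Let $B\in\mathcal L_j$ when the loop stops. All coordinates in $I(B)$ have short intervals, so $\rho_j$ fixes them to constants. On $B$, the function $f_j\circ\rho_j$ is thus a slice of $f_j$ that is convex in each remaining coordinate. By Lemma 4.4(b), applied to this slice, it is convex. It is the maximum of its affine pieces of full dimension, which can be listed in polynomial time. Hence $H'$ is cellwise convex on $\mathcal L'$.

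**A phase makes few bisections.** Fix $j$, a coordinate $i$ and a length $r>\delta_j$. Suppose that an interval of length $r$ in coordinate $i$ is bisected because of a cell $B$. Since $i\in I(B)$, a concave kink with $g_i>0$ meets the interior of $B$.

If this kink is not oblique, it lies in a hyperplane $z_i=\beta$. Such a hyperplane passes through the interior of at most one dyadic interval of length $r$.

Otherwise, let $z$ be a witness for $B$ and put $u=z_{S_j}$. The algorithm chose the longest side in $I(B)$, so Lemma 5.3 applies with this $r$. It gives a point $y$ on an oblique kink $\Sigma$ with $g_i>0$ and $\|u-y\|_\infty\le r$. Charge the bisection to $\Sigma$.

Take two bisections with the same $j,i,r$ that are charged to the same $\Sigma$. Let $u,y$ and $u',y'$ be their points. Lemma 5.2 and (3) give
$$\tfrac12g_i|y_i-y_i'|\le D_{f_j}(y,y')\le D_{f_j}(u,u')+4L_jr\le2K\eta+4L_jr.$$
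Since $\eta<2mL_jr$, it follows that
$$|u_i-u_i'|\le\big(2+8\kappa(Km+1)\big)\,r.$$
The bisected intervals of length $r$ are disjoint, and each contains its own $u_i$. So at most $4+8\kappa(Km+1)$ of them are charged to $\Sigma$.

There are $O(\log(2+R/\delta_j))$ possible lengths and, for fixed $k$, polynomially many kinks. The number of bisections is therefore polynomial. So is the number of cells in the variables $S_j$. Each phase starts from one-cell grids, so this bound does not compound from phase to phase.

**Start and end.** Put $\eta_0=1+R\sum_jL_j$. The function $G+\sum_jf_j(0)$, together with all cells of the grid of $G$, is an $\eta_0$-model. Run phases until $\eta\le\varepsilon/3$. CellMap then finds $z$ with $H(z)\le H^*+\eta$, and so $F(z)\le F^*+3\eta\le F^*+\varepsilon$. ∎

## C Jumps, Hard Constraints and Exact Solutions

### C.1 Jumps occur only along a grid

A finite set $T\subset\mathbb Q$ divides the line into its points and the open intervals that remain. We call products of these parts *$T$-cells*.

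**Lemma C.1.** *Let $f$ be a regular submodular PL cost of fixed arity. In polynomial time we can find $T$ such that, for every $T$-cell $C$, the set $C\cap\operatorname{dom}f$ is convex and $f$ is continuous on it.*

*Proof.* **Convexity.** The domain is a sublattice, so Lemma A.1 describes it by the sets $U_{il}=U_{il}(\operatorname{dom}f)$. The conditions with $i=l$ restrict one coordinate to a finite union of intervals. Put their endpoints in $T$.

For $i\ne l$, write $U_{il}$ as a union of faces of a line arrangement. Put in $T$ the first coordinates of its vertices and vertical lines. Over an open interval $J$ that avoids $T$, the lines do not cross. Since $U_{il}$ is closed upward, its part in the strip $J\times\mathbb R$ is empty, the whole strip, or everything above one line, with or without that line. Over a point of $T$ it is an interval. All these sets are convex, and hence so is $C\cap\operatorname{dom}f$. Enlarging $T$ preserves this.

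**Continuity.** Take an arrangement on each of whose faces $f$ is affine or $\infty$. Whenever a coordinate is constant on a face, add that constant to $T$.

Let $p\in C\cap\operatorname{dom}f$ lie in the face $\Phi$. Every point of $C$ agrees with $p$ in the coordinates that are constant on $\Phi$. Fix those coordinates and work in the remaining ones. If none remain, there is nothing to prove. Otherwise some vector $v$ parallel to $\Phi$ has no zero entry. Define
$$c(x)=\lim_{\tau\downarrow0}f(p+\tau x)-f(p).$$
This value depends only on the signs at $x$ of the normals of the hyperplanes through $p$. Those hyperplanes contain $\Phi$. Thus $c$ is piecewise constant and submodular, and
$$c(0)=0,\qquad c(\lambda x+tv)=c(x)\quad(\lambda>0,\ t\in\mathbb R).$$
Regularity gives $c\ge0$, so the zeros of $c$ form a sublattice. It suffices to show that $c(x)<\infty$ implies $c(x)=0$. Then all finite pieces that accumulate at $p$ in these coordinates have the limit $f(p)$.

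*Case 1: $v>0$.* Rescale the coordinates so that $v=\mathbf 1$. Write $[x]_s^t$ for $x$ clamped to $[s,t]$. For $s<t<u$, submodularity applied to $[x]_s^u$ and $t\mathbf 1$ gives
$$c([x]_s^u)\ge c([x]_s^t)+c([x]_t^u).$$
Let $t_1<\dots<t_r$ be the distinct entries of $x$, and put $A_\nu=\{i:x_i\ge t_\nu\}$. For $t_{\nu-1}\le s<t\le t_\nu$ we have
$$[x]_s^t=s\mathbf 1+(t-s)\mathbf 1_{A_\nu}.$$
Cutting $[t_{\nu-1},t_\nu]$ into $N$ parts therefore gives $c(x)\ge Nc(\mathbf 1_{A_\nu})$ for every $N$. If $c(x)<\infty$, then $c(\mathbf 1_{A_\nu})=0$ for all $\nu$. So
$$x=\bigvee_\nu\big(t_1\mathbf 1+(t_\nu-t_1)\mathbf 1_{A_\nu}\big)$$
is a join of zeros, and $c(x)=0$. If $v<0$, use $-v$.

*Case 2: $v$ has both signs.* Let $P$ and $N$ be the sets of its positive and negative coordinates. Define
$$c_P(y)=\lim_{t\to\infty}c(y,tv_N).$$
The expression is eventually constant in $t$. The function $c_P$ is nonnegative, submodular, and invariant under positive scaling and under translation along $v_P$. Also $c_P(0)=0$, because $(0,tv_N)=0\wedge tv$ is a meet of zeros. So Case 1 applies to $c_P$.

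Suppose $c(x)<\infty$. Then $c(x\wedge tv)<\infty$, and $x\wedge tv=(x_P,tv_N)$ for large $t$. Hence $c(x\wedge tv)=0$ for large $t$. The same holds with $-v$ in place of $v$. For large $t$ we have $x=(x\wedge tv)\vee(x\wedge(-tv))$, so $c(x)=0$. ∎

### C.2 Proof of Theorem 4.1

**Step 1: High precision suffices.** We use standard size bounds for convex quadratic programs (Kozlov et al., 1979). Over a nonempty closed polyhedron, such a program has either a minimizer of polynomial bit size, or a ray of polynomial bit size along which it decreases linearly.

Apply this to the closure of each nonempty region. There is a polynomially bounded $b_0$ such that every finite infimum over a region has numerator and denominator at most $2^{b_0}$ in absolute value. Put $\varepsilon=2^{-2b_0-3}$.

If the instance is feasible, there is a feasible point $x^0$ with
$$F(x^0)\le\begin{cases}\inf F+\varepsilon&\text{if }\inf F>-\infty,\\-2^{b_0}-1&\text{otherwise,}\end{cases}$$
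whose numerators and denominators are at most $2^b$ in absolute value. Here $b$ is polynomially bounded and computable from the input size. To obtain $x^0$, start from a point of polynomial bit size in an optimal region. Move it most of the way toward a minimizer on the closure, or far enough in the direction of the ray.

Distinct finite infima of regions differ by at least $2^{-2b_0}$. So any feasible $x$ with
$$F(x)\le F(x^0)+2\varepsilon \tag{4}$$
lies in an optimal region. It remains to find such an $x$. Put $R=2^b$ and add the constraints $|x_i|\le R$. If a set required below turns out to be empty, then $x^0$ does not exist, and we report infeasibility.

**Step 2: Removing jumps.** Let $f$ be a term of type 3 or a member of $\Gamma$, and take $T$ from Lemma C.1. Define
$$\varphi(t)=t+R\,\big(|\{\tau\in T:\tau<t\}|+|\{\tau\in T:\tau\le t\}|\big),$$
and apply it coordinatewise. This map is strictly increasing. It translates each $T$-cell, and it places distinct cells at distance at least $R$.

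Let $\Lambda\geq1$ be at least twice the sum of the absolute coefficients, including the constant, of each affine piece of $f$. For $x,y\in\operatorname{dom}f$ with coordinates in $[-R,R]$,
$$|f(x)-f(y)|\le\Lambda\|\varphi(x)-\varphi(y)\|_1. \tag{5}$$
Within one cell, this follows from Lemma C.1 along the segment from $x$ to $y$. Across cells, it follows from $|f|\le\Lambda R/2$. Define
$$\hat f(u)=\inf\big\{f(x)+\Lambda\|u-\varphi(x)\|_1:\ \|x\|_\infty\le R\big\}.$$
This function is real-valued, Lipschitz and PL, and it can be computed in polynomial time. It is submodular by the closure rules, since $|s-t|$ is submodular. By (5), $\hat f(\varphi(x))=f(x)$ for all $x\in\operatorname{dom}f$ in the box.

Replace each occurrence $wf(x_S)$ by $w\hat f(u)$, with a fresh tuple $u$. Add the constraints $x_S\in\operatorname{dom}f$ and $u_i=\varphi(x_{S(i)})$. These are submodular and have at most $k$ variables.

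Treat each univariate cost similarly, with $T$ the set of its breakpoints. After $\varphi$ is applied, its finite pieces in $[-R,R]$ lie on intervals with disjoint closures. Extend each piece to its closure, interpolate linearly across the gaps, and extend by constants at both ends. The result is a continuous univariate cost.

We now have a continuous objective $F_0(z)$ on a box $Z=[-R',R']^{n'}$, subject to submodular constraints of arity at most $k$. Feasible points correspond to those of the boxed instance and have the same cost. Let $z^0$ correspond to $x^0$. Its denominators are still at most $2^b$.

For $f\in\Gamma$, the formula for $\hat f$ defines one fixed PL function of the pair $(u,R)$. The gradients of $\hat f$ on its chambers therefore belong to a finite set that does not depend on $R$. The same holds for its kink vectors. So the terms of type 4 satisfy the assumptions of Sec. 5 with a value of $\kappa$ that depends only on $\Gamma$.

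**Step 3: Removing hard constraints.** Write the set $D$ of models of each constraint as a union of polyhedra with integer coefficients. Replace each strict inequality $a\cdot z<\beta$ by $a\cdot z\le\beta-2^{-kb}$, and intersect with the box. This gives a compact set $A\subseteq D$ that still contains the relevant coordinates of $z^0$.

By Lemma A.1, the conditions $(z_i,z_l)\in U_{il}(A)$ hold on $A$, and together they imply membership in $D$. Each $U_{il}(A)$ is a sublattice and a union of polynomially many closed polyhedra. The $\ell_1$-distance to it is a continuous submodular PL function of two variables. Let $d(z)$ be the sum of all these distances, over all constraints, and set
$$F_1=F_0+Md.$$

To choose $M$, we use two numbers of polynomial bit size.

- Let $\Lambda'\ge1$ bound both $|F_0|$ and its $\ell_1$-Lipschitz constant on $Z$.
- Let $\Theta\ge1$ have the following property. Suppose that $z\in Z$ is within distance $\tau\le1/\Theta$ of each polyhedron in some subfamily of those above. Then these polyhedra, viewed in $\mathbb R^{n'}$, have a common point in $Z$ within distance $\Theta\tau$ of $z$.

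Such a $\Theta$ follows from two standard bounds (Schrijver, 1986, Ch. 10). An infeasible rational system is violated everywhere by at least $2^{-\mathrm{poly}}$. For a feasible system, the distance to a solution is at most $2^{\mathrm{poly}}$ times the violation. Put
$$M=(2\Lambda'+1)\,\Theta\Lambda'/\varepsilon.$$

**Step 4: Solving the continuous problem.** Apply Prop. 4.5 to the terms of type 3 and to the distances in $d$. Together with the univariate costs and $x^\top Qx$, they form a function $G$ as in (2). The terms of type 4 act on disjoint tuples of fresh variables. By Theorem 5.1, after discarding the switches, we obtain in polynomial time a point $z\in Z$ with
$$F_1(z)\le\inf_ZF_1+\varepsilon\le F(x^0)+\varepsilon.$$
It follows that
$$d(z)\le(2\Lambda'+1)/M=\varepsilon/(\Theta\Lambda').$$

From each $U_{il}(A)$, choose the polyhedron nearest to $(z_i,z_l)$. By linear programming, find the point $z'\in Z$ nearest to $z$ that lies in all of them. It exists, and $\|z'-z\|_1\le\varepsilon/\Lambda'$. It satisfies every constraint, and
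$$F_0(z')\le F_0(z)+\varepsilon\le F(x^0)+2\varepsilon.$$
Its original coordinates therefore satisfy (4), and we return their region. If the instance is infeasible, no such $z'$ exists and we report this. ∎

## D Proof of the Hardness in Theorem 6.1

Let $f\in\Gamma$ fail to be submodular. The pairs that violate submodularity form a nonempty union of rational polyhedra. So there are rational $a,b\in\operatorname{dom}f$ with
$$f(a\wedge b)+f(a\vee b)>f(a)+f(b).$$
We reduce from maximum independent set on a graph with $n$ vertices.

**Bits.** A univariate cost can restrict a variable $x$ to two values. Write $\bar x\in\{0,1\}$ for the indicator of the larger one. Any affine function of $\bar x$ is also a univariate cost. Fix $\lambda$ below and $\mu$ above all entries of $a$ and $b$. A *master* is a variable restricted to $\{\lambda,\mu\}$.

**Ties.** Let $p$ be a master, and let $x$ be restricted to $\{\alpha,\beta\}$ with $\lambda<\alpha<\beta<\mu$. Introduce a variable $y\in\{\alpha,\mu\}$ and the constraints $p\le y$ and $x\le y$. They say exactly that $\bar p\le\bar y$ and $\bar x\le\bar y$. Add the cost
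$$M(2\bar y-\bar p-\bar x).$$
It is $0$ if the three bits agree, and at least $M$ otherwise. We say that $x$ is *tied* to $p$.

**Negation.** Given masters $p$ and $q$, apply $f$ to fresh variables $x_i\in\{a_i,b_i\}$. Tie $x_i$ to $p$ if $a_i>b_i$, and to $q$ if $a_i<b_i$. When all ties hold, the cost is a function $\psi(\bar p,\bar q)$ with
$$\psi(1,0)=f(a),\quad\psi(0,1)=f(b),\quad\psi(0,0)=f(a\wedge b),\quad\psi(1,1)=f(a\vee b).$$
Subtract $f(a)\bar p+f(b)\bar q$. Now $\psi(1,0)=\psi(0,1)=0$ and $\psi(0,0)+\psi(1,1)>0$. Adding a suitable multiple of $\bar p+\bar q-1$ makes both $\psi(0,0)$ and $\psi(1,1)$ positive, possibly infinite. Weight these terms so that both values are at least $n+1$.

**The reduction.** For each vertex $v$, create masters $p_v,q_v$ joined by a negation gadget, and add the cost $-\bar p_v$. For each edge $uv$, add the constraint $p_u\le q_v$. Choose $M$ larger than the sum of the largest finite absolute values taken by all terms other than the ties.

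An assignment that breaks a tie has positive cost. So does one that respects all ties and has $\bar p_v=\bar q_v$ for some $v$. The remaining feasible assignments correspond exactly to the independent sets $\{v:\bar p_v=1\}$, and their cost is minus the size of the set. The optimum is therefore minus the independence number.

Every assignment of nonpositive cost that is not optimal costs at least $1$ more than the optimum. So does every assignment of positive cost, since the optimum is at most $-1$. As $e>2$, any point with at least half the optimal density yields a maximum independent set. ∎
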